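\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Js}{\overline J}
\newcommand{\nv}{\mathbf n}
\newcommand{\ev}{\mathbf e}
\newcommand{\Qr}{Q_{\mathrm{red}}}
\newcommand{\cE}{\mathcal E}

\title{Jackson networks whose service completions move the environment:\\
product form and its characterization by utilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krenzler, Daduna and Otten proved that an ergodic Jackson network in a random environment has a product form steady state under suitable rerouting, provided that the network moves the environment only when a customer leaves the system.

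We allow every service completion to move the environment. For ergodic systems under randomized skipping we determine exactly which acceptance probabilities preserve the product form of the original network. If departures trigger no further jump and the reduced generator of the environment is ergodic, these probabilities are explicit, and they exist if and only if the offered input reaches an explicit threshold. If departures trigger a second jump, they exist for finite irreducible environments and sufficiently large input. We also give sufficient conditions for ergodicity.

Our second main result is a converse, valid when any movement of a customer may change the environment. An ergodic system with finite stationary jump intensity has product form if and only if the conditional utilization of each node is the same in all environment states. For a finite environment and single servers with constant nominal rates, the distance from product form is bounded above and below by multiples of the largest deviation of these utilizations. The factors depend on the size of the system, the range of its rates and its load.
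\end{abstract}

\tableofcontents

\section{Introduction}

In Jackson's network \cite{Jac57} the stationary queue lengths are independent and their distributions are known. Both properties are usually lost when the rates are modulated by a random environment. It is therefore of interest to know when they survive, and how a controller can make them survive.

For environments that evolve on their own, product form criteria are due to Zhu \cite{Zhu94}, Falin \cite{Fal96} and Economou \cite{Eco05}; the last two give necessary and sufficient conditions for their models. The typical requirement is that the ratio of arrival rate to service rate does not change with the environment. Sauer and Daduna \cite{SD03} treat breakdowns by rerouting customers around the failed nodes.

Feedback from the queues to the environment is best understood for a single server. Krenzler and Daduna \cite{KD15} and Otten, Krenzler, Daduna and Kruse \cite{OKDK23} characterize product form for a server that is either working or blocked and whose service completions move the environment. For networks, Gannon, Pechersky, Suhov and Yambartsev \cite{GPSY14} and Belopolskaya and Suhov \cite{BS15} construct solvable models in which the rates of the environment are tuned to the queue lengths. Schwarz, Wichelhaus and Daduna \cite{SWD07} attach an inventory to a node and obtain product forms under routing rules designed for that model.

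The closest work is that of Krenzler, Daduna and Otten \cite{KDO14,KDO16}. There a general countable environment in state $k$ multiplies the service rate of node $j$ by $\gamma_j(k)\ge0$. The controller multiplies the external input by $\beta(k)=\max(1,\|\gamma(k)\|_\infty)$, and node $j$ accepts a customer with probability $\gamma_j(k)/\beta(k)$. A refused customer skips the node or, if the routing is reversible, may instead be reflected. A customer who \emph{leaves the network} may cause a jump of the environment. If the joint process and the original network are ergodic, the stationary distribution is
\begin{equation}\label{eq:intro}
\pi(\nv,k)=\xi(\nv)\,\theta(k),
\end{equation}
where $\xi$ is Jackson's distribution and $\theta$ is stationary for a reduced generator $\Qr$ \cite[Theorems 3.12 and 3.14]{KDO14}.

Two questions remain. First, material is consumed and machines wear whenever a service is performed, whether or not the customer then leaves. Can \eqref{eq:intro} be retained under such feedback? Second, the control is designed to maintain the utilization of the nodes. Is product form a property of this particular control, or a consequence of the goal? We answer both questions.

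\medskip
\textbf{(I)} Theorem \ref{thm:main} extends \eqref{eq:intro} to environments that may jump at every service completion. The acceptance probabilities of \cite{KDO14} then fail in general. For an ergodic system under skipping, \eqref{eq:intro} holds if and only if $\theta\Qr=0$ and
\[
\alpha_j(k)\,\Big[\beta(k)\eta+\big(s(k)-d(k)\big)P(I-P)^{-1}\Big]_j=d_j(k)
\qquad\text{for all } j,k .
\]
Here $\alpha_j(k)$ is the acceptance probability, $P$ the internal routing matrix and $\eta$ the traffic solution. The vectors $d(k)$ and $s(k)$, defined in \eqref{eq:sd}, are the rates of services that are completed with the environment in state $k$ just before and just after the completion, per unit of time spent in $k$. In \cite{KDO14} they coincide.

If departures trigger no second jump and $\Qr$ is ergodic, the condition can be met exactly when $\beta(k)$ reaches an explicit threshold for every $k$. With both kinds of jumps we prove that it can be met for finite environments, under an irreducibility assumption and an explicit lower bound on $\beta$. The theorem also gives sufficient conditions for ergodicity.

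\textbf{(II)} Theorem \ref{thm:char} is a converse that does not refer to any rerouting scheme. Arrivals, transfers and departures may all change the environment. Suppose that the process is ergodic and has finite stationary jump intensity. If $\EE[\mu_j(X_j)\mid Y=k]$ does not depend on $k$ for any node $j$, then the queue lengths $X_1,\dots,X_J$ and the environment $Y$ are mutually independent, with marginals of Jackson's type. For single servers with constant nominal rates, the hypothesis says only that the probability of being busy is the same in all environment states. It concerns one conditional moment per node, whereas the necessity results cited above start from a factorized distribution.

\textbf{(III)} Theorem \ref{thm:stab} makes (II) quantitative for finite environments and constant nominal rates. If the conditional busy probabilities deviate from their means by at most $\varepsilon$, the distance from product form is at most $C(1-\rho)^{-3/2}\varepsilon$. Here $\rho$ is the largest load, and $C$ depends on the size of the system and the range of its rates. The order in $\varepsilon$ is exact. We do not claim that the exponent $3/2$ is.

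\textbf{(IV)} For the model of \cite{KDO14} itself, with ergodic joint process, the invariance hypothesis on the rerouting is necessary, and ergodicity of the original network need not be assumed (Corollary \ref{cor:exit}). Reflection can be used without reversibility if the exit is also allowed to refuse customers (Corollary \ref{cor:refl}). Proposition \ref{prop:past} shows what distinguishes that model: among our product forms, the queue lengths are independent of the whole past of the environment exactly when no movement into a node changes the environment.

\medskip
Several tools are borrowed. The two randomization schemes and the reduced generator come from \cite{KDO14}; for deterministic skipping see \cite{Dij88}. The traffic equations of Lemma \ref{lem:balance} are a partial balance condition of a classical kind \cite{Whi86}, known as complex balance for reaction networks \cite{ACK10}. Their necessity follows by linear independence, as in Cappelletti and Wiuf \cite[Theorem 5.1]{CW16}. The comparison with a product measure that is not known to be stationary is in the spirit of the relative entropy method \cite{Yau91}. Proposition \ref{prop:past} uses time reversal as in \cite{Kel79}. We do not treat environments whose rates depend on the queue lengths in the general way permitted in \cite{BS15,OKDK23}.

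\medskip
\noindent\textbf{Notation and conventions:}
\begin{itemize}
\item $\Js=\{1,\dots,J\}$ is the set of nodes and $\Js_0=\Js\cup\{0\}$, where $0$ is the exterior. The unit vectors of $\N_0^{\Js}$ are $\ev_j$, and $\ev_0=\mathbf 0$.
\item Vectors are rows, $I_b$ is the diagonal matrix with diagonal $b$, and $0/0=0\cdot\infty=0$. A positive vector has all entries in $(0,\infty)$.
\item Generators are stable and conservative. Ergodic means irreducible, non-explosive and positive recurrent.
\item We use three standard facts on an irreducible generator $Q$ on a countable set. They follow by passing to the jump chain; see \cite[Chapter 5]{Sen81} and \cite[Section 3.5]{Nor97}.
\begin{itemize}
\item[(M1)] There is a positive $\psi$ with $\psi Q\le0$.
\item[(M2)] If $Q$ is ergodic, every such $\psi$ is a multiple of the stationary distribution.
\item[(M3)] If a probability $\psi$ satisfies $\psi Q=0$ and $\sum_z\psi(z)|Q(z,z)|<\infty$, then $Q$ is ergodic with stationary distribution $\psi$.
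\end{itemize}
\end{itemize}

\section{Randomized random walks with prescribed flows}\label{sec:walks}

Let $r$ be an irreducible stochastic matrix on $\Js_0$, and let $\eta$ be its invariant measure with $\eta_0=\lambda>0$. The matrix $P=(r(i,j):i,j\in\Js)$ has spectral radius less than one. Put
\[
N=(I-P)^{-1}=\sum_{l\ge0}P^l,\qquad
\kappa=\max_{j\in\Js}\frac{(\eta N)_j}{\eta_j}.
\]
In formulas involving $P$ or $N$ all vectors are restricted to $\Js$. Thus $\eta=\lambda r(0,\cdot)N$.

\subsection{Randomized skipping}

Let $\alpha\in[0,1]^{\Js}$ and $\alpha_0=1$. The walker runs through successive proposals according to $r$ and stops at the first accepted one, a proposal $j$ being accepted with probability $\alpha_j$. By \cite[Theorem 2.2]{KDO14} its transition matrix is
\begin{equation}\label{eq:skip}
r^{(\alpha)}=\sum_{l\ge0}(rI_{1-\alpha})^l\,rI_\alpha=(I-rI_{1-\alpha})^{-1}rI_\alpha .
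\end{equation}
We need to know when this matrix carries a given supply $s$ to a possibly different demand $d$.

\begin{prop}\label{prop:skip}
Let $\beta>0$ and $s,d\in[0,\infty)^{\Js}$, and put
\begin{equation}\label{eq:w}
w=\beta\eta+(s-d)PN,\qquad
\beta_*=\max_{j\in\Js}\frac{((d-sP)N)_j}{\eta_j}.
\end{equation}
A vector $\alpha\in[0,1]^{\Js}$ satisfies
\begin{equation}\label{eq:transport}
\beta\lambda\, r^{(\alpha)}(0,j)+\sum_{i\in\Js}s_i\,r^{(\alpha)}(i,j)=d_j,\qquad j\in\Js,
\end{equation}
if and only if $\alpha_jw_j=d_j$ for all $j\in\Js$. Such a vector exists if and only if $\beta\ge\beta_*$, and then $\alpha_j=d_j/w_j$ is a solution. If $\beta>\beta_*$, it is the only solution, and $\alpha_j<1$ for all $j\in\Js$. Finally,
\begin{equation}\label{eq:kappa}
\beta_*\le\kappa\max_{j\in\Js}d_j/\eta_j .
\end{equation}
\end{prop}

\begin{proof}
A walk that stops in $\Js$ has not proposed $0$. Hence the left side of \eqref{eq:transport} equals $o_j\alpha_j$, where
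\[
o=\big(\beta\lambda r(0,\cdot)+sP\big)\sum_{l\ge0}(I_{1-\alpha}P)^l .
\]
Since $0\le I_{1-\alpha}P\le P$, the vector $o$ is the unique solution of $o=\beta\lambda r(0,\cdot)+sP+oI_{1-\alpha}P$. Subtracting $oP$ and multiplying by $N$ gives the equivalent equation
\begin{equation}\label{eq:o}
o=\beta\eta+(s-oI_\alpha)PN .
\end{equation}
If $oI_\alpha=d$, then \eqref{eq:o} gives $o=w$, so $wI_\alpha=d$. If $wI_\alpha=d$, then $w$ solves \eqref{eq:o}, so $o=w$ and $oI_\alpha=d$.

The equation $wI_\alpha=d$ has a solution in $[0,1]^{\Js}$ if $w\ge d$. Conversely, for a solution we have $w=o\ge0$ and therefore $w\ge d$. From $I+PN=N$ we get $w-d=\beta\eta-(d-sP)N$. So $w\ge d$ is equivalent to $\beta\ge\beta_*$, and $\beta>\beta_*$ gives $w_j>d_j$ for all $j$. The bound \eqref{eq:kappa} follows from $(d-sP)N\le dN$.
\end{proof}

\subsection{Randomized reflection}

Let $\alpha\in[0,1]^{\Js_0}$, where now $\alpha_0<1$ is permitted. A refused walker stays where it is, so the transition matrix is
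\[
r^{[\alpha]}(i,j)=r(i,j)\alpha_j+1_{[i=j]}\sum_{l\in\Js_0}r(i,l)(1-\alpha_l).
\]

\begin{prop}\label{prop:refl}
Let $d\in[0,\infty)^{\Js_0}$ have support $W\ne\emptyset$. There is an $\alpha\in[0,1]^{\Js_0}$ that vanishes outside $W$, has maximum $1$, and satisfies $d\,r^{[\alpha]}=d$. If the transition graph of $r$ restricted to $W$ is strongly connected, $\alpha$ is unique and positive on $W$. If $r$ is reversible, one may take $\alpha_j$ proportional to $d_j/\eta_j$.
\end{prop}

\begin{proof}
The equation $d\,r^{[\alpha]}=d$ reads
\begin{equation}\label{eq:refl}
\alpha_j\sum_{i}d_i\,r(i,j)=\sum_l\alpha_l\,d_j\,r(j,l),\qquad j\in\Js_0 .
\end{equation}
For $\alpha$ vanishing outside $W$, the equations with $j\notin W$ are trivial. The others are the balance equations of the finite Markov process on $W$ that jumps from $l$ to $j\neq l$ at rate $d_jr(j,l)$. This proves the first two claims. The last one follows by inserting $r(i,j)/\eta_j=r(j,i)/\eta_i$ into \eqref{eq:refl}.
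\end{proof}

\begin{ex}
For the tandem $0\to1\to\dots\to J\to0$ and positive $d$ we obtain $\alpha_{j+1}=(\min_id_i)/d_j$, with indices modulo $J+1$.
\end{ex}

\section{Stochastic networks in an interactive environment}

\subsection{Jackson networks}\label{sec:jackson}

Customers arrive in a Poisson stream of rate $\lambda$ and are routed by the matrix $r$ of Section \ref{sec:walks}. Node $j$ has the nominal service intensity $\mu_j(n_j)$, which is positive for $n_j\ge1$ and zero for $n_j=0$. We write $\mu_j(\nv)=\mu_j(n_j)$ and $\mu_0(\nv)=\lambda$. For any positive $\eta$ with $\eta_0=\lambda$ put
\[
\Phi_\eta(\nv)=\prod_{j\in\Js}\prod_{l=1}^{n_j}\frac{\eta_j}{\mu_j(l)} .
\]
Then
\begin{equation}\label{eq:shift}
\Phi_\eta(\nv+\ev_i)\,\mu_i(\nv+\ev_i)=\Phi_\eta(\nv)\,\eta_i,\qquad i\in\Js_0 .
\end{equation}
If $\Phi_\eta$ is summable, $\xi_\eta$ denotes its normalization; a statement of the form $\pi=\xi_\eta\otimes\theta$ includes this summability. When $\eta r=\eta$, the network is ergodic if and only if $\Phi_\eta$ is summable, and then $\xi=\xi_\eta$ is its stationary distribution.

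\subsection{General coupling of network and environment}\label{sec:general}

No routing matrix is fixed in this subsection, and $\eta$ denotes an arbitrary positive vector with $\eta_0=\lambda$.

Let $K$ be a countable set of environment states, $E=\N_0^{\Js}\times K$ and $G=\Js_0\times K$. Throughout we write $x=(i,k)$ and $y=(j,m)$ for elements of $G$, and we put
\[
\nv\oplus x=(\nv+\ev_i,k)\in E .
\]

\begin{defn}\label{def:Z}
Let $a:G\times G\to[0,\infty)$ have finite row sums $a(x)=\sum_ya(x,y)$. An \emph{event} is a triple $(\nv,x,y)$ with $a(x,y)>0$. It leads from $\nv\oplus x$ to $\nv\oplus y$ and occurs at rate $\mu_i(\nv+\ev_i)\,a(x,y)$. Rates of events with the same endpoints are added. We denote the resulting Markov process on $E$ by $Z=(X,Y)$ and its generator by $Q$.
\end{defn}

In an event, one customer moves from $i$ to $j$, the environment moves from $k$ to $m$, and $\nv$ counts the other customers. The case $i=j=0$ describes spontaneous jumps of the environment. Events with $x=y$ have no effect. A path of events can be \emph{translated}: if a fixed vector of $\N_0^{\Js}$ is added to every $\nv$, the result is again a path of events.

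\subsubsection{Traffic equations}

Define the reduced generator on $K$ by its off-diagonal entries
\[
\Qr(k,m)=\sum_{i,j\in\Js_0}\eta_i\,a((i,k),(j,m)).
\]
For a positive vector $\theta$ on $K$ put
\[
\zeta(i,k)=\eta_i\theta(k),\qquad
\delta(y)=\sum_x\zeta(x)a(x,y)-\zeta(y)a(y)\in(-\infty,\infty].
\]
We say that $(\eta,\theta)$ solves the \emph{traffic equations} if $\delta=0$. Summation over $j$ gives
\begin{equation}\label{eq:sumdelta}
\sum_{j\in\Js_0}\delta(j,m)=(\theta\Qr)(m).
\end{equation}

\begin{lemma}\label{lem:balance}
The measure $\psi=\Phi_\eta\otimes\theta$ satisfies
\begin{equation}\label{eq:psiQ}
(\psi Q)(\nv,m)=\Phi_\eta(\nv)\sum_{j\in\Js_0}\frac{\mu_j(\nv)}{\eta_j}\,\delta(j,m).
\end{equation}
Hence $\psi Q=0$ if and only if $(\eta,\theta)$ solves the traffic equations. If $Z$ is ergodic, this is the case if and only if its stationary distribution is proportional to $\psi$.
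\end{lemma}

\begin{proof}
By \eqref{eq:shift}, the flow of $\psi$ through the event $(\nv,x,y)$ is $\Phi_\eta(\nv)\zeta(x)a(x,y)$. The events ending in $(\nv,m)$ are the events $(\nv-\ev_j,x,(j,m))$, and those starting there are the events $(\nv-\ev_j,(j,m),x)$, where $j=0$ or $n_j>0$. Since $\Phi_\eta(\nv-\ev_j)=\Phi_\eta(\nv)\mu_j(\nv)/\eta_j$, we obtain \eqref{eq:psiQ}. If $\psi Q=0$, then $\nv=\mathbf 0$ gives $\delta(0,m)=0$, and $\nv=\ev_j$ then gives $\delta(j,m)=0$. The last claim follows from (M2).
\end{proof}

We say that node $j\in\Js$ \emph{works} in state $k$ if $a((j,k))>0$. Under the traffic equations,
\begin{equation}\label{eq:works}
a(x,(j,m))>0,\ j\in\Js\quad\Longrightarrow\quad j\text{ works in }m .
\end{equation}

\begin{lemma}\label{lem:erg}
Let $(\eta,\theta)$ solve the traffic equations, with $\Phi_\eta$ summable, $\theta$ a probability, and $\sum_x\zeta(x)a(x)<\infty$. Suppose that $\Qr$ is irreducible and that every node works in some state. Suppose also that, whenever $j$ works in $k$, there is a path from $(0,k)$ to $(j,k)$ along positive entries of $a$. Then $Z$ is ergodic with stationary distribution $\xi_\eta\otimes\theta$.
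\end{lemma}

\begin{proof}
The probability $\psi=\xi_\eta\otimes\theta$ satisfies $\psi Q=0$, and its total flow $\sum_x\zeta(x)a(x)$ is finite. By (M3) it remains to prove irreducibility.

Summing the balance equations over a closed subset of $E$ shows that no flow enters this set. As $\psi$ is positive, no transition enters it. Accessibility is therefore an equivalence relation, which we denote by $\sim$. By the path assumption, $(\nv,k)\sim(\nv+\ev_j,k)$ whenever $j$ works in $k$. If $a(x,y)>0$, then \eqref{eq:works} yields
\[
(\nv,k)\sim\nv\oplus x\sim\nv\oplus y\sim(\nv,m).
\]
Since $\Qr$ is irreducible, $(\nv,k)\sim(\nv,m)$ for all $k,m$. Since every node works in some state, all states communicate.
\end{proof}

\subsubsection{Maintained utilization and product form}

Let $Z$ be ergodic with stationary distribution $\pi$, and let $\theta$ be the stationary distribution of $Y$. We call
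\[
u(j,k)=\EE_\pi[\mu_j(X)\mid Y=k]>0
\]
the \emph{utilization} of node $j$ in state $k$; note that $u(0,k)=\lambda$. For a single server with constant nominal rate $\mu_j$ it equals $\mu_j\PP_\pi(X_j>0\mid Y=k)$. The stationary rate of events of type $(x,y)$ is
\[
f(x,y)=\theta(k)\,u(x)\,a(x,y).
\]
We say that $Z$ has \emph{finite intensity} if all $u(x)$ are finite and $\sum_{x,y}f(x,y)<\infty$. This holds, for example, if the functions $\mu_j$ and the row sums $a(x)$ are bounded. In the case of finite intensity,
\[
p_x(\nv)=\frac{\pi(\nv\oplus x)\,\mu_i(\nv+\ev_i)}{\theta(k)\,u(x)}
\]
is a positive probability on $\N_0^{\Js}$. It is the distribution of the other customers at events that start from $x$. We write $H(p\,|\,p')=\sum_\nv p(\nv)\log(p(\nv)/p'(\nv))$ for the relative entropy, which is nonnegative and vanishes only if $p=p'$.

\begin{lemma}\label{lem:entropy}
Let $Z$ be ergodic with finite intensity. Fix $\eta$, put $\tau(x)=u(x)/\eta_i$, and suppose that $\log\tau$ is bounded. Then
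\begin{equation}\label{eq:entropy}
\sum_{x,y}f(x,y)\,H(p_x\,|\,p_y)=\sum_{x,y}f(x,y)\log\frac{\tau(y)}{\tau(x)} .
\end{equation}
\end{lemma}

\begin{proof}
The stationary rate of the event $(\nv,x,y)$ is $c(\nv,x,y)=f(x,y)p_x(\nv)$, and $c$ is summable. Put $g=\pi/(\Phi_\eta\otimes\theta)$. By \eqref{eq:shift} we have $g(\nv\oplus x)=\tau(x)p_x(\nv)/\Phi_\eta(\nv)$, so
\begin{equation}\label{eq:L}
L(\nv,x,y):=\log\frac{g(\nv\oplus x)}{g(\nv\oplus y)}
=\log\frac{p_x(\nv)}{p_y(\nv)}+\log\frac{\tau(x)}{\tau(y)} .
\end{equation}
By global balance, $\sum c(\nv,x,y)\,[\varphi(\nv\oplus x)-\varphi(\nv\oplus y)]=0$ for every bounded $\varphi$ on $E$. Take for $\varphi$ the truncation of $\log g$ to $[-b,b]$. As $b\to\infty$, the positive and negative parts of the bracket increase to $L^+$ and $L^-$. Monotone convergence gives $\sum cL^+=\sum cL^-$.

The second sum is finite, because $p_x\,(\log(p_x/p_y))^-\le p_y$ and $\log\tau$ is bounded. Hence
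\begin{equation}\label{eq:cL}
\sum c\,|L|<\infty,\qquad\sum c\,L=0 .
\end{equation}
Inserting \eqref{eq:L} and summing over $\nv$ first yields \eqref{eq:entropy}.
\end{proof}

\begin{theorem}\label{thm:char}
\textup{\textsc{[Maintained utilization is equivalent to product form]}}
Let the process $Z$ of Definition \ref{def:Z} be ergodic with finite intensity. The following are equivalent.
\begin{itemize}
\item[(a)] For every $j\in\Js$, the utilization $u(j,k)$ does not depend on $k$.
\item[(b)] For every $j\in\Js$, the variables $X_j$ and $Y$ are independent under $\pi$.
\item[(c)] $\pi=\xi_\eta\otimes\theta$ for some $\eta$.
\item[(d)] The traffic equations have a positive solution.
\end{itemize}
In this case $\eta_j=u(j,k)$ and $\theta\Qr=0$. If $K$ is finite, the conditions are also equivalent to
\begin{itemize}
\item[(e)] Every node $j\in\Js$ has at least one of the following two properties: $u(j,k)$ does not depend on $k$; or $\sum_xf(x,(j,m))=\sum_xf((j,m),x)$ for all $m\in K$.
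\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{lem:balance} shows that (c) and (d) are equivalent. The implications (c)$\Rightarrow$(b)$\Rightarrow$(a)$\Rightarrow$(e) are immediate. Under (c), equation \eqref{eq:shift} gives $u(j,k)=\eta_j$, and \eqref{eq:sumdelta} gives $\theta\Qr=0$.

(a)$\Rightarrow$(c). Choose $\eta_j=u(j,k)$. Then $\tau=1$, and the right side of \eqref{eq:entropy} vanishes. So $p_x=p_y$ whenever $a(x,y)>0$. By \eqref{eq:L}, $g$ has the same value at both ends of every event. By irreducibility $g$ is constant, which is (c).

(e)$\Rightarrow$(b). At nodes with the first property choose $\eta_j=u(j,k)$, and elsewhere choose $\eta_j=1$. As $K$ is finite, Lemma \ref{lem:entropy} applies. The right side of \eqref{eq:entropy} equals
\[
\sum_y\log\tau(y)\sum_x\big(f(x,y)-f(y,x)\big),
\]
and for every $y$ one of the two factors vanishes. Again $p_x=p_y$ whenever $a(x,y)>0$. By \eqref{eq:L}, the value of $L$ at an event does not depend on $\nv$. Take a path of events from $(\mathbf 0,k)$ to $(\mathbf 0,m)$, translate it by $\nv$, and sum $L$ along it. It follows that $g(\nv,k)/g(\nv,m)$, and hence $\pi(\nv,k)/\pi(\nv,m)$, does not depend on $\nv$. So $X$ and $Y$ are independent.
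\end{proof}

\subsubsection{Approximately maintained utilization}

\begin{theorem}\label{thm:stab}
\textup{\textsc{[Distance from product form]}}
Let $K$ be finite, let $\mu_j(n)=\mu_j$ for $n\ge1$, and let $Z$ be ergodic. Suppose that all nonzero rates $\mu_i\,a(x,y)$, where $\mu_0=\lambda$, lie in $[1/M,M]$. Put
\[
\rho_j=\PP_\pi(X_j>0),\qquad\rho=\max_{j\in\Js}\rho_j,\qquad
\varepsilon=\max_{j\in\Js,\,k\in K}\big|\PP_\pi(X_j>0\mid Y=k)-\rho_j\big| .
\]
Let $\theta$ be the stationary distribution of $Y$, and let $\xi(\nv)=\prod_j(1-\rho_j)\rho_j^{n_j}$. There is a constant $C$, depending only on $J$, $|K|$ and $M$, such that
\[
\frac{\varepsilon}{C}\le\|\pi-\xi\otimes\theta\|_1\le\frac{C\,\varepsilon}{(1-\rho)^{3/2}} .
\]
\end{theorem}

\begin{proof}
We absorb the constants $\mu_i$ into $a$, so that $\lambda=\mu_j=1$. Take $\eta_j=\rho_j\in(0,1)$ and put $\psi=\xi\otimes\theta$, $g=\pi/\psi$ and $F=\sqrt g$. Then $\psi(\nv\oplus x)=\xi(\nv)\zeta(x)$. This $g$ differs from the one in Lemma \ref{lem:entropy} by a constant factor, which does not affect $L$. The constant $C$ may change from line to line.

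\emph{Step 1: comparison of neighbouring states.}
For all $x,y\in G$ there is a path of events from $\mathbf 0\oplus x$ to $\mathbf 0\oplus y$. Its minimal length depends only on the set of nonzero entries of $a$. There are finitely many such sets, so this length is at most $C$. If an event leads from $z$ to $z'$, the balance equation at $z'$ gives $\pi(z)\le C\pi(z')$. Translating the paths, we obtain
\begin{equation}\label{eq:harnack}
\pi(\nv\oplus x)\le C\,\pi(\nv\oplus y)\qquad\text{for all }\nv,x,y .
\end{equation}
Summation over all $\nv$, respectively over those with $n_j=0$, gives
\[
\theta(k)\ge1/C,\qquad\rho_j\ge1/C,\qquad\PP_\pi(X_j=0,Y=m)\ge(1-\rho_j)/C .
\]
Thus $1/C\le\zeta\le1$, and \eqref{eq:harnack} also holds for $g$. The lower bound of the theorem follows from
\[
\theta(k)\,|u(j,k)-\rho_j|=|(\pi-\psi)(X_j>0,Y=k)|\le\|\pi-\psi\|_1 .
\]

Define
\[
\cE=\sum_\nv\xi(\nv)\sum_{x,y\in G}\big(F(\nv\oplus x)-F(\nv\oplus y)\big)^2 .
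\]
We apply the Cauchy--Schwarz inequality along the translated paths. Their events have the form $(\nv+\mathbf b,x',y')$ with $\|\mathbf b\|_1\le C$, and $\xi(\nv)\le C\xi(\nv+\mathbf b)$. Therefore
\begin{equation}\label{eq:paths}
\cE\le C\sum_{\nv,x,y}\xi(\nv)\zeta(x)a(x,y)\big(F(\nv\oplus x)-F(\nv\oplus y)\big)^2 .
\end{equation}

\emph{Step 2: an upper bound for $\cE$.}
Let $\Delta=\max\{|\delta(j,m)|:j\in\Js,\,m\in K\}$. We have $c(\nv,x,y)=\xi(\nv)\zeta(x)a(x,y)g(\nv\oplus x)$, so the sum in \eqref{eq:paths} equals $\sum c\,(1-e^{-L/2})^2$. The inequality $e^{-L/2}\ge1-L/2$ gives $(1-e^{-L/2})^2\le e^{-L}-1+L$. Moreover $\sum_\nv\xi(\nv)g(\nv\oplus x)=\tau(x)$. By \eqref{eq:cL}, the sum in \eqref{eq:paths} is at most
\[
\sum c\,(e^{-L}-1)=\sum_{x,y}\zeta(x)a(x,y)\big(\tau(y)-\tau(x)\big)
=\sum_y\delta(y)\big(\tau(y)-1\big),
\]
where we used $\sum_y\delta(y)=0$. Since $\tau(0,m)=1$ and $|\tau-1|\le C\varepsilon$, we get
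\begin{equation}\label{eq:upper}
\cE\le C\varepsilon\Delta .
\end{equation}

\emph{Step 3: a lower bound for $\cE$.}
For $z=(\nv,m)$ let $h(z)=\sum_j\delta(j,m)/\eta_j$, where $j$ runs over $0$ and the nodes with $n_j>0$. With the same range of $j$, the balance equation of $\pi$ at $z$ can be written as
\[
h(z)=\sum_j\frac1{\eta_j}\sum_x\zeta(x)\,a(x,(j,m))
\Big(1-\frac{g((\nv-\ev_j)\oplus x)}{g(z)}\Big).
\]
Here $z=(\nv-\ev_j)\oplus(j,m)$. For $z'=(\nv-\ev_j)\oplus x$, Step 1 gives $g(z')\le Cg(z)$, and hence
\[
\pi(z)\Big(1-\frac{g(z')}{g(z)}\Big)^2\le C\,\xi(\nv-\ev_j)\big(F(z)-F(z')\big)^2 .
\]
It follows that $\sum_z\pi(z)h(z)^2\le C\cE$.

If $j\in\Js$ and $n_j=0$, then $h(\nv+\ev_j,m)-h(\nv,m)=\delta(j,m)/\rho_j$, so
\[
\delta(j,m)^2\le2h(\nv,m)^2+2h(\nv+\ev_j,m)^2 .
\]
Multiply by $\pi(\nv,m)$, use \eqref{eq:harnack} in the last term, and sum over all $\nv$ with $n_j=0$. This yields $(1-\rho)\Delta^2\le C\cE$. Together with \eqref{eq:upper} it gives $\Delta\le C\varepsilon/(1-\rho)$, and then
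\begin{equation}\label{eq:Ebound}
\cE\le\frac{C\varepsilon^2}{1-\rho}.
\end{equation}

\emph{Step 4: the Poincar\'e inequality.}
For $0<\sigma<1$ and a function $\varphi$ on $\N_0$, the Cauchy--Schwarz inequality gives
\[
(\varphi(n)-\varphi(0))^2\le\frac{\sigma^{-(n-1)/2}}{1-\sqrt\sigma}
\sum_{l<n}\sigma^{l/2}\big(\varphi(l+1)-\varphi(l)\big)^2 .
\]
Sum this against $(1-\sigma)\sigma^n$. The variance of $\varphi$ under this geometric distribution is then at most $\sigma(1-\sqrt\sigma)^{-2}\le4(1-\sigma)^{-2}$ times the mean of $(\varphi(n+1)-\varphi(n))^2$. Under a product measure, the variance is at most the sum of the expected variances in the single coordinates. Hence $\operatorname{Var}_\psi F\le C(1-\rho)^{-2}\cE$. Finally, $\EE_\psi F^2=1$ gives
\[
\|\pi-\psi\|_1^2\le\EE_\psi(F-1)^2\;\EE_\psi(F+1)^2=4\operatorname{Var}_\psi F ,
\]
and \eqref{eq:Ebound} completes the proof.
\end{proof}

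\subsubsection{Independence of the past}

\begin{prop}\label{prop:past}
Let $Z$ be ergodic and stationary on the whole time axis, with $\pi=\xi_\eta\otimes\theta$. Then $X(0)$ is independent of $(Y(t):t\le0)$ if and only if
\begin{equation}\label{eq:exitonly}
a((i,k),(j,m))=0\qquad\text{whenever }j\ne0\text{ and }m\ne k .
\end{equation}
In this case $Y$ is a Markov process in its own filtration, with generator $\Qr$.
\end{prop}

\begin{proof}
By \eqref{eq:shift}, the time reversal $(\hat X,\hat Y)$ of $Z$ is the process of Definition \ref{def:Z} with the kernel $\hat a(y,x)=\zeta(x)a(x,y)/\zeta(y)$. In state $(\nv,m)$, the component $\hat Y$ jumps to $k\ne m$ at rate
\begin{equation}\label{eq:revrate}
\sum_{j\in\Js_0}\mu_j(\nv)\sum_{i\in\Js_0}\hat a((j,m),(i,k)).
\end{equation}
Under \eqref{eq:exitonly} this rate equals $\theta(k)\Qr(k,m)/\theta(m)$ for all $\nv$. The reversed process does not explode, so from every initial state $\hat Y$ is the Markov process with these rates. As $\hat X(0)$ and $\hat Y(0)$ are independent, $\hat X(0)$ is independent of $(\hat Y(t):t\ge0)$. Reversing $\hat Y$ shows that $Y$ is Markov with generator $\Qr$.

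Conversely, independence implies that the distribution of the first jump time of $\hat Y$, given the initial state $(\nv,m)$, does not depend on $\nv$. The derivative of its distribution function at zero is the sum of \eqref{eq:revrate} over $k\ne m$. Comparing $\nv=\mathbf 0$ with $\nv=\ev_j$ gives \eqref{eq:exitonly}.
\end{proof}

The model of \cite{KDO14} satisfies \eqref{eq:exitonly}. In its stationary version the environment is therefore Markov when observed alone, although it is not autonomous. The networks that follow violate \eqref{eq:exitonly} in general.

\subsection{Environment jumps triggered by service completions}\label{sec:service}

We return to the network of Section \ref{sec:jackson}, with $\eta r=\eta$ and $\xi=\xi_\eta$. The environment is described by a generator $V=(\nu(k,m))$, speed factors $\gamma_j(k)\ge0$, and stochastic matrices $S_j$ and $R_j$ on $K$, for $j\in\Js$. The controller chooses input factors $\beta(k)>0$ and stochastic matrices $r_k$ on $\Js_0$. In state $k$ the system evolves as follows.
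\begin{enumerate}
\item The environment jumps spontaneously to $m\ne k$ at rate $\nu(k,m)$.
\item Customers arrive at rate $\beta(k)\lambda$ and are routed by $r_k(0,\cdot)$. Those routed to $0$ are lost and have no effect.
\item Node $i$ completes a service at rate $\gamma_i(k)\mu_i(n_i)$. The environment then moves to $l$ with probability $S_i(k,l)$, and the customer is routed by $r_l(i,\cdot)$. If the customer leaves the network, the environment moves on to $m$ with probability $R_i(l,m)$. All of this is instantaneous.
\end{enumerate}
The model of \cite{KDO14} is the case $S_j=I$ for all $j$. In terms of Definition \ref{def:Z} we have, for $i,j\in\Js$,
\begin{align*}
a((0,k),(0,m))&=1_{[m\ne k]}\,\nu(k,m)/\lambda,\\
a((0,k),(j,m))&=1_{[m=k]}\,\beta(k)\,r_k(0,j),\\
a((i,k),(j,m))&=\gamma_i(k)\,S_i(k,m)\,r_m(i,j),\\
a((i,k),(0,m))&=\gamma_i(k)\sum_lS_i(k,l)\,r_l(i,0)\,R_i(l,m).
\end{align*}
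Thus $a((i,k))=\gamma_i(k)$. Let $D_j$ be the diagonal matrix with entries $r_l(j,0)$, $l\in K$. Then
\begin{equation}\label{eq:Qred}
\Qr=V+\sum_{j\in\Js}\eta_j\,I_{\gamma_j}\big[S_j-I+S_jD_j(R_j-I)\big].
\end{equation}
For positive $\theta$ we define demand and supply by
\begin{equation}\label{eq:sd}
d_j(m)=\eta_j\gamma_j(m),\qquad
s_j(m)=\frac{\eta_j}{\theta(m)}\sum_{k\in K}\theta(k)\gamma_j(k)S_j(k,m).
\end{equation}
With this notation,
\begin{equation}\label{eq:deltaj}
\delta(j,m)=\theta(m)\Big[\beta(m)\lambda\,r_m(0,j)+\sum_{i\in\Js}s_i(m)\,r_m(i,j)-d_j(m)\Big],
\qquad j\in\Js .
\end{equation}
If $\theta\Qr=0$, all $s_i(m)$ are finite. Indeed, all $\delta(y)$ are then finite by \eqref{eq:sumdelta}. Choose $y=(j,m)$ with $j\in\Js$ and $r_m(i,j)>0$, or, if there is no such $j$, choose $y=(0,l)$ with $R_i(m,l)>0$. The finite sum $\sum_x\zeta(x)a(x,y)$ dominates a positive multiple of $s_i(m)$.

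\subsubsection{Rerouting by randomized skipping}

Let $r_k=r^{(\alpha(k))}$ with $\alpha(k)\in[0,1]^{\Js}$. We write $w(k)$ and $\beta_*(k)$ for the quantities \eqref{eq:w} formed from $\beta(k)$, $s(k)$ and $d(k)$. By \eqref{eq:kappa},
\begin{equation}\label{eq:kappak}
\beta_*(k)\le\kappa\,\|\gamma(k)\|_\infty .
\end{equation}

\begin{defn}
Let $\theta$ be a positive probability on $K$. The triple $(\alpha,\beta,\theta)$ is \emph{matched} if $\theta\Qr=0$ and
\begin{equation}\label{eq:matched}
\alpha_j(k)\,w_j(k)=\eta_j\gamma_j(k),\qquad j\in\Js,\ k\in K .
\end{equation}
\end{defn}

\begin{theorem}\label{thm:main}
\textup{\textsc{[Product form under service-triggered jumps]}}
Let the Jackson network without environment be ergodic with stationary distribution $\xi$, and let rerouting be by randomized skipping.
\begin{itemize}
\item[(a)] Suppose that $Z$ is ergodic, and let $\theta$ be a positive probability on $K$. Then
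\[
\pi(\nv,k)=\xi(\nv)\,\theta(k),\qquad(\nv,k)\in E,
\]
if and only if $(\alpha,\beta,\theta)$ is matched. If $Z$ has finite intensity and $\theta$ is the stationary distribution of $Y$, both statements are equivalent to $u(j,k)=\eta_j$ for all $j,k$.

\item[(b)] Let $\beta$ be given. Matched triples exist in the following cases.
\begin{itemize}
\item[(1)] All $S_j=I$, $\beta(k)\ge\|\gamma(k)\|_\infty$ and $\alpha(k)=\gamma(k)/\beta(k)$ for all $k$, and $\Qr$ is ergodic with stationary distribution $\theta$.
\item[(2)] All $R_j=I$, the generator $\Qr=V+\sum_j\eta_jI_{\gamma_j}(S_j-I)$ is ergodic with stationary distribution $\theta$, and $\beta(k)\ge\beta_*(k)$ for all $k$. One may take
\begin{equation}\label{eq:alpha}
\alpha_j(k)=\frac{\eta_j\gamma_j(k)}{\beta(k)\eta_j+\big((s(k)-d(k))PN\big)_j}.
\end{equation}
If instead $\beta(k)<\beta_*(k)$ for some $k$, there is no matched triple with this $\beta$.
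\item[(3)] $K$ is finite, the $S_j$ and $R_j$ are arbitrary, $\Qr$ is irreducible for every $\alpha$ (as it is when $V$ is irreducible), and $\beta(k)\ge\kappa\|\gamma(k)\|_\infty$ for all $k$.
\end{itemize}

\item[(c)] Let $(\alpha,\beta,\theta)$ be matched. Suppose that $\Qr$ is irreducible, that for every $j$ there is a $k$ with $\gamma_j(k)>0$, that
\begin{equation}\label{eq:moment}
\sum_{k\in K}\theta(k)\big(\beta(k)+|\nu(k,k)|+\|\gamma(k)\|_\infty\big)<\infty,
\end{equation}
and that $S_j(k,k)>0$ whenever $j\in\Js$ and $\alpha_j(k)=1$. Then $Z$ is ergodic with stationary distribution $\xi\otimes\theta$. The last assumption holds if all $S_j=I$, and also if $\beta(k)>\beta_*(k)$ for all $k$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:sumdelta}, the traffic equations hold if and only if $\theta\Qr=0$ and $\delta(j,m)=0$ for all $j\in\Js$ and $m\in K$. Given $\theta\Qr=0$, the supplies are finite. By \eqref{eq:deltaj} and Proposition \ref{prop:skip}, the second condition is then equivalent to \eqref{eq:matched}. So a triple is matched exactly when $(\eta,\theta)$ solves the traffic equations, and Lemma \ref{lem:balance} proves the first claim. The second claim follows from Theorem \ref{thm:char}.

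(b) In case (1) we have $s(k)=d(k)$, hence $w(k)=\beta(k)\eta$, and \eqref{eq:matched} holds.

In case (2), $\Qr$ does not depend on the control, and by (M2) $\theta$ is the only positive probability with $\theta\Qr=0$. Hence $s(k)$, $w(k)$ and $\beta_*(k)$ do not depend on $\alpha$. Both claims follow from Proposition \ref{prop:skip}.

In case (3), \eqref{eq:skip} and \eqref{eq:Qred} show that $\Qr$ depends continuously on $\alpha\in[0,1]^{\Js\times K}$. It is finite and irreducible, so its stationary distribution $\theta_\alpha$ is positive and continuous in $\alpha$. The vectors $w(k)$ formed from $\theta_\alpha$ are therefore continuous in $\alpha$. By \eqref{eq:kappak} they satisfy $w(k)\ge d(k)$. Put $T(\alpha)_j(k)=d_j(k)/w_j(k)$. This coordinate is identically zero if $d_j(k)=0$, and otherwise its denominator is at least $d_j(k)>0$. So $T$ is a continuous map of the cube into itself. By Brouwer's theorem it has a fixed point $\alpha$, and $(\alpha,\beta,\theta_\alpha)$ is matched.

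(c) We apply Lemma \ref{lem:erg}. The traffic equations hold by the proof of (a), and \eqref{eq:moment} gives $\sum_x\zeta(x)a(x)<\infty$. Only the path assumption remains.

Let $\gamma_j(k)>0$. Then $\alpha_j(k)>0$ by \eqref{eq:matched}. Take a self-avoiding path from $0$ to $j$ along positive entries of $r$, and delete the intermediate nodes $i$ with $\alpha_i(k)<1$. The remaining nodes $0=i_0,i_1,\dots,i_q=j$ satisfy $r_k(i_{l-1},i_l)>0$. In particular $a((0,k),(i_1,k))>0$. Suppose that $a((i_{l-1},k),(i_l,k))>0$ for some $l<q$. Then $\gamma_{i_l}(k)>0$ by \eqref{eq:works}, and $S_{i_l}(k,k)>0$ because $\alpha_{i_l}(k)=1$. Hence $a((i_l,k),(i_{l+1},k))>0$, and induction gives the required path.

Finally, if $\beta(k)>\beta_*(k)$, then $\alpha_j(k)<1$ for all $j\in\Js$ by Proposition \ref{prop:skip}.
\end{proof}

\begin{ex}
Attach an inventory to every node of an arbitrary ergodic Jackson network. Node $j$ holds $k_j\in\{0,\dots,b_j\}$ items, where $b_j\ge1$. It serves only if $k_j>0$, and each service consumes one item. Items are delivered one at a time at rate $\nu_j>0$ while $k_j<b_j$. Thus $\gamma_j(k)=1_{[k_j>0]}$, $S_j(k,k-\ev_j)=1$ for $k_j>0$, and $R_j=I$.

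The generator $\Qr$ describes $J$ independent birth-death processes, and
\[
\theta(k)\propto\prod_{j\in\Js}\Big(\frac{\nu_j}{\eta_j}\Big)^{k_j},\qquad
s_j(k)=\nu_j1_{[k_j<b_j]},\qquad d_j(k)=\eta_j1_{[k_j>0]} .
\]
Take a constant $\beta>\kappa$ and the acceptance probabilities \eqref{eq:alpha}. By Theorem \ref{thm:main} the system is ergodic, and in steady state the $J$ queue lengths and the $J$ stock levels are mutually independent.

When all inventories are full we have $s=0$ and $d=\eta$, so $\beta_*=\kappa$. The constant $\kappa$ in \eqref{eq:kappak} and in part (b)(3) of the theorem is therefore best possible for every routing matrix. In the same state $w=\beta\eta-\eta PN$. Hence the rule $\alpha=\gamma/\beta$ of \cite{KDO14} does not lead to $\xi\otimes\theta$ unless $P=0$.
\end{ex}

\noindent\textbf{Remark.} It matters that the jump $S_j$ precedes the routing decision. If the admission of a customer to a node can break that node down at the same instant, then \eqref{eq:works} fails, and by Lemma \ref{lem:balance} an ergodic system has no product form.

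\subsubsection{General rerouting when only departures trigger jumps}

From now on let $S_j=I$ for all $j$. We extend $d(k)$ to $\Js_0$ by $d_0(k)=\beta(k)\lambda$.

\begin{cor}\label{cor:exit}
Let the matrices $r_k$ be arbitrary and let $Z$ be ergodic. The following are equivalent.
\begin{itemize}
\item[(a)] $d(k)\,r_k=d(k)$ for all $k\in K$.
\item[(b)] The network without environment is ergodic, and $\pi=\xi\otimes\theta$ for some $\theta$.
\end{itemize}
In this case $\theta$ is the unique stochastic solution of $\theta\Qr=0$.
\end{cor}

\begin{proof}
For every positive $\theta$ we have $s=d$ on $\Js$. So the bracket in \eqref{eq:deltaj} is $(d(m)r_m-d(m))_j$. Since $r_m$ is stochastic, it vanishes for all $j\in\Js$ if and only if $d(m)r_m=d(m)$. Lemma \ref{lem:balance} now shows that (b) implies (a).

Assume (a). Irreducibility of $Z$ implies that of $\Qr$. By (M1) there is a positive $\theta$ with $\theta\Qr\le0$. Equations \eqref{eq:sumdelta} and \eqref{eq:psiQ} give
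\[
(\Phi_\eta\otimes\theta)\,Q=\Phi_\eta\otimes(\theta\Qr)\le0 .
\]
By (M2), $\Phi_\eta\otimes\theta$ is a multiple of $\pi$. Both factors are therefore summable, $\theta\Qr=0$, and (b) holds. Every stochastic solution of $\theta\Qr=0$ is positive by irreducibility, so the same argument identifies it with the marginal of $\pi$.
\end{proof}

The implication (a)$\Rightarrow$(b) contains Theorems 3.12 and 3.14 and Corollary 3.15 of \cite{KDO14}, where the invariant measure is written as $d(k)/\beta(k)$.

\subsubsection{Rerouting by randomized reflection}

\begin{cor}\label{cor:refl}
Let all $S_j=I$, and let $r$ be irreducible but not necessarily reversible. Put $r_k=r^{[\alpha(k)]}$, where $\alpha(k)$ is obtained from $d(k)$ by Proposition \ref{prop:refl}. If $Z$ is ergodic, then $\pi=\xi\otimes\theta$, where $\theta$ is the unique stochastic solution of $\theta\Qr=0$.

The process $Z$ is ergodic if the following conditions hold: the network without environment is ergodic; $\Qr$ is ergodic and its stationary distribution satisfies \eqref{eq:moment}; every node works in some state; and for every $k$ the transition graph of $r$ restricted to $\{0\}\cup\{j:\gamma_j(k)>0\}$ is strongly connected.
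\end{cor}

\begin{proof}
The first claim follows from Proposition \ref{prop:refl} and Corollary \ref{cor:exit}. Under the conditions of the second claim, the traffic equations hold by \eqref{eq:sumdelta} and \eqref{eq:deltaj}. By Proposition \ref{prop:refl}, $\alpha(k)$ is positive on $\{0\}\cup\{j:\gamma_j(k)>0\}$. A self-avoiding path of $r$ from $0$ to $j$ within this set therefore gives a path from $(0,k)$ to $(j,k)$ along positive entries of $a$. Lemma \ref{lem:erg} applies.
\end{proof}

For reversible $r$ and $\beta(k)=\max(1,\|\gamma(k)\|_\infty)$, the acceptance probabilities of \cite{KDO14} are an admissible choice. For other routing matrices $\alpha_0(k)$ may be less than one, so that a customer who is about to leave may be served again.

\begin{thebibliography}{OKDK23}

\bibitem[ACK10]{ACK10}
D.~F. Anderson, G.~Craciun, and T.~G. Kurtz.
Product-form stationary distributions for deficiency zero chemical reaction networks.
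\emph{Bull. Math. Biol.}, 72:1947--1970, 2010.

\bibitem[BS15]{BS15}
Y.~Belopolskaya and Y.~Suhov.
Models of Markov processes with a random transition mechanism.
arXiv:1508.05598, 2015.

\bibitem[CW16]{CW16}
D.~Cappelletti and C.~Wiuf.
Product-form Poisson-like distributions and complex balanced reaction systems.
\emph{SIAM J. Appl. Math.}, 76:411--432, 2016. Numbering as in arXiv:1507.02195.

\bibitem[Dij88]{Dij88}
N.~M. van Dijk.
On Jackson's product form with `jump-over' blocking.
\emph{Oper. Res. Lett.}, 7:233--235, 1988.

\bibitem[Eco05]{Eco05}
A.~Economou.
Generalized product-form stationary distributions for Markov chains in random environments with queueing applications.
\emph{Adv. in Appl. Probab.}, 37:185--211, 2005.

\bibitem[Fal96]{Fal96}
G.~Falin.
A heterogeneous blocking system in a random environment.
\emph{J. Appl. Probab.}, 33:211--216, 1996.

\bibitem[GPSY14]{GPSY14}
M.~Gannon, E.~Pechersky, Y.~Suhov, and A.~Yambartsev.
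Random walks in a queueing network environment.
arXiv:1410.1460, 2014.

\bibitem[Jac57]{Jac57}
J.~R. Jackson.
Networks of waiting lines.
\emph{Oper. Res.}, 5:518--521, 1957.

\bibitem[KD15]{KD15}
R.~Krenzler and H.~Daduna.
Loss systems in a random environment: steady state analysis.
\emph{Queueing Syst.}, 80:127--153, 2015.

\bibitem[KDO14]{KDO14}
R.~Krenzler, H.~Daduna, and S.~Otten.
Randomization for Markov chains with applications to networks in a random environment.
arXiv:1407.8378, 2014.

\bibitem[KDO16]{KDO16}
R.~Krenzler, H.~Daduna, and S.~Otten.
Jackson networks in nonautonomous random environments.
\emph{Adv. in Appl. Probab.}, 48:315--331, 2016.

\bibitem[Kel79]{Kel79}
F.~P. Kelly.
\emph{Reversibility and Stochastic Networks}.
Wiley, 1979.

\bibitem[Nor97]{Nor97}
J.~R. Norris.
\emph{Markov Chains}.
Cambridge University Press, 1997.

\bibitem[OKDK23]{OKDK23}
S.~Otten, R.~Krenzler, H.~Daduna, and K.~Kruse.
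Exponential single server queues in an interactive random environment.
\emph{Stochastic Systems}, 2023. doi:10.1287/stsy.2023.0106, arXiv:2006.15712.

\bibitem[SD03]{SD03}
C.~Sauer and H.~Daduna.
Availability formulas and performance measures for separable degradable networks.
\emph{Economic Quality Control}, 18:165--194, 2003.

\bibitem[Sen81]{Sen81}
E.~Seneta.
\emph{Non-negative Matrices and Markov Chains}.
Springer, second edition, 1981.

\bibitem[SWD07]{SWD07}
M.~Schwarz, C.~Wichelhaus, and H.~Daduna.
Product form models for queueing networks with an inventory.
\emph{Stoch. Models}, 23:627--663, 2007.

\bibitem[Whi86]{Whi86}
P.~Whittle.
\emph{Systems in Stochastic Equilibrium}.
Wiley, 1986.

\bibitem[Yau91]{Yau91}
H.-T. Yau.
Relative entropy and hydrodynamics of Ginzburg--Landau models.
\emph{Lett. Math. Phys.}, 22:63--80, 1991.

\end{thebibliography}
\end{document}
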